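# A Short Primal Proof of the Mistake Bound for Double Updating Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Double Updating Online Learning (**DUOL**) algorithm of Zhao, Hoi and Jin revises the weight of an old support vector when it adds a new one. Its mistake bound decreases with every strong or weak double update. The published proof passes through the dual of the support vector machine, a cited weak duality theorem, one lemma and three auxiliary theorems. The multiclass version requires a further derivation by Fenchel conjugates. In this paper, we prove the bound by expanding one squared distance and evaluating the algorithm's own objective at three points. The proof constructs no dual problem, solves no optimization problem and uses no outside result. The multiclass bound follows from the same theorem by rescaling. We also show by an example that a double update must be classified by the support vector that is actually updated.

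**Keywords:** online learning, kernel method, mistake bound, double updating, multiclass classification

## 1. Introduction

Kernel online classifiers such as the Perceptron (Rosenblatt, 1958) and the Passive-Aggressive algorithms (Crammer et al., 2006) set the weight of an example once, when it arrives. DUOL (Zhao et al., 2009, 2011) chooses this weight jointly with a new weight for an earlier, conflicting example. The main result of Zhao et al. (2011, Theorem 4) measures the benefit. For a kernel with $\kappa(x_t,x_t)\le1$, a weight cap $C\ge1$ and a conflict threshold $\rho\in[0,1)$, the number of mistakes satisfies

$$M\le 2\min_{u\in\mathcal H_\kappa}\Big(\frac12\|u\|^2+C\sum_{i=1}^T\ell(y_iu(x_i))\Big)-\frac{\rho^2}{2}M_d^w(\rho)-\frac{1+\rho}{1-\rho}M_d^s(\rho).\tag{1}$$

Here $\ell(a)=[1-a]_+=\max(0,1-a)$ is the hinge loss, and $M_d^w(\rho)$ and $M_d^s(\rho)$ count the mistakes that lead to weak and strong double updates.

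We prove (1) by following the distance from the current classifier to the comparator $u$. The apparent obstacle is that one example may be updated many times, while (1) pays for its loss only once. The obstacle disappears if we keep an exact identity in each trial and collect its terms by example before estimating them. The resulting theorem holds for any rule that selects the second example. It covers both binary and multiclass DUOL, with $\rho^2$ in place of $\rho^2/2$.

Section 2 describes the earlier analyses and what we take from them. The proof is in Section 3, and Section 4 deduces the multiclass bound. Section 5 compares the proofs and discusses the definition of the counts, and Section 6 concludes.

## 2. Related Work

Mistake bounds obtained by expanding a squared norm go back to Block (1962) and Novikoff (1962). The form closest to ours is due to Crammer et al. (2006, Lemma 1 and Theorem 4). They telescope the squared distance to a comparator and obtain, for their PA-I algorithm, the bound (1) without its negative terms. We borrow this potential. In their setting, each example is updated at most once.

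Shalev-Shwartz and Singer (2006, 2007) measure progress by the increase of a dual objective, which allows several weights to change in a trial. Zhao et al. (2009, 2011) analyze DUOL in this framework, and theirs is the only proof of (1) that we know. The three points at which we evaluate the objective come from that analysis: one is the Perceptron step, and the other two appear in the proofs of Theorems 1 and 3 of Zhao et al. (2011).

In later work, Zhao and Hoi (2012) adapt double updating to a fixed budget of support vectors. Orabona et al. (2015) use conjugate functions to sharpen the bounds for aggressive single updates.

## 3. The Mistake Bound for Binary Classification

We first write DUOL in vector notation, then explain the idea and give the proof.

### 3.1 Preliminaries and Notations

Let $(x_1,y_1),\dots,(x_T,y_T)$ be examples with $y_t\in\{-1,+1\}$ and $\kappa(x_t,x_t)\le1$. In the reproducing kernel Hilbert space $\mathcal H_\kappa$, put

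$$z_i=y_i\kappa(x_i,\cdot),\qquad e_i(f)=1-\langle f,z_i\rangle .$$

Then $\|z_i\|\le1$, the margin of $f$ on example $i$ is $\langle f,z_i\rangle=y_if(x_i)$, and its hinge loss is $[e_i(f)]_+$.

The classifier has the form $\sum_i\gamma_iz_i$. All weights start at zero, so $f_0=0$. Trial $t$ adds $p_t$ to the weight of example $t$ and possibly $q_t$ to the weight of one selected example $b=b_t<t$:

$$f_t=f_{t-1}+p_tz_t+q_tz_b .$$

The pair $(p_t,q_t)$ maximizes

$$g_t(p,q)=2p\,e_t(f_{t-1})+2q\,e_b(f_{t-1})-\|pz_t+qz_b\|^2\tag{2}$$

over one of two feasible sets:

- In a **single update**, $0\le p\le C$ and $q=0$. All terms involving $b$ are then omitted.
- In a **double update**, $0\le p\le C$ and $0\le\hat\gamma_b+q\le C$, where $\hat\gamma_b$ is the weight of $b$ before the trial.

In particular, all weights stay in $[0,C]$. We call any such process, on vectors $z_t$ in the unit ball of a real Hilbert space, a **run with cap $C$**.

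DUOL is such a run. When $e_t(f_{t-1})>0$, it finds the support vector $b$ that minimizes $\langle z_t,z_b\rangle$ among those with $e_b(f_{t-1})\ge0$. If there is one and $\langle z_t,z_b\rangle\le-\rho$, it makes a double update, whose objective in Zhao et al. (2011) is $g_t/2$. In all other trials its step is $p_t=\min(C,[e_t(f_{t-1})]_+/\|z_t\|^2)$, read as $C$ if $z_t=0$. This step maximizes $g_t(p,0)$ on $[0,C]$.

The only property of a mistake that we use is $e_t(f_{t-1})\ge1$, so a zero score may be resolved in any way. A mistake that leads to a double update with $\langle z_t,z_b\rangle\le-\rho$ is called

- **strong** if $e_b(f_{t-1})\ge1$ and $\hat\gamma_b+\frac1{1-\rho}\le C$;
- **weak** if it is not strong, $e_b(f_{t-1})\ge0$ and $\hat\gamma_b+\rho\le C$.

These are the conditions of Zhao et al. (2011), applied to the selected example as in their proof (see Section 5). We write $M$, $M_d^s(\rho)$ and $M_d^w(\rho)$ for the numbers of all, strong and weak mistakes.

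### 3.2 Motivation

In the analysis of PA-I, adding weight $p$ to example $i$ incurs a charge proportional to $p\,e_i(u)$, which is at once bounded by $C[e_i(u)]_+$. Doing this for DUOL would pay for an example every time it is selected. However, the charge is linear in $p$. The total charge to an example therefore depends only on its final weight, which is at most $C$.

The benefit of a double update is visible in (2). Conflicting vectors partly cancel, so moving along both makes the last term small.

### 3.3 The Mistake Bound

**Theorem 1** *Let $C\ge1$ and $\rho\in[0,1)$. For every run with cap $C$ and every vector $u$,*

$$M+\rho^2M_d^w(\rho)+\frac{1+\rho}{1-\rho}M_d^s(\rho)\le\|u\|^2+2C\sum_{i=1}^T[e_i(u)]_+ .\tag{3}$$

**Proof** Let $G_t=g_t(p_t,q_t)$. We show that $\sum_tG_t$ lies between the two sides of (3).

Since $\langle u-f_{t-1},z_i\rangle=e_i(f_{t-1})-e_i(u)$, expanding $\|f_t-u\|^2$ gives

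$$G_t=\|f_{t-1}-u\|^2-\|f_t-u\|^2+2p_t\,e_t(u)+2q_t\,e_{b_t}(u).$$

Sum over $t$. The distances telescope, and the increments received by example $i$ add up to its final weight $\gamma_i\in[0,C]$. Hence

$$\sum_{t=1}^TG_t\le\|u\|^2+2\sum_{i=1}^T\gamma_ie_i(u)\le\|u\|^2+2C\sum_{i=1}^T[e_i(u)]_+ .\tag{4}$$

On the other hand, $G_t$ is at least the value of $g_t$ at any feasible point. Thus $G_t\ge g_t(0,0)=0$ in every trial. When $\langle z_t,z_b\rangle\le-\rho$, we have $\|z_t+\rho z_b\|^2\le1-\rho^2$ and $\|z_t+z_b\|^2\le2(1-\rho)$. With $c=1/(1-\rho)$, definition (2) therefore gives

$$\begin{aligned}
&\text{at any mistake,}&&G_t\ge g_t(1,0)\ge2-1=1;\\
&\text{at a weak mistake,}&&G_t\ge g_t(1,\rho)\ge2-(1-\rho^2)=1+\rho^2;\\
&\text{at a strong mistake,}&&G_t\ge g_t(c,c)\ge4c-2c=1+\tfrac{1+\rho}{1-\rho}.
\end{aligned}$$

These points are feasible by $C\ge1$ and the definitions of weak and strong. So $\sum_tG_t$ is at least the left side of (3). ■

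Applying Theorem 1 to DUOL and minimizing over $u$ proves (1), with $\rho^2$ in place of $\rho^2/2$. We do not count this better coefficient as new, since the last display in the original proof also yields it.

## 4. The Multiclass Mistake Bound

In this section, we show that the multiclass algorithm M-DUOL of Zhao et al. (2011) is also a run, after a change of scale.

### 4.1 Online Multiclass Learning

Each instance $x_t$ now has a nonempty proper subset $Y_t\subset\{1,\dots,k\}$ of relevant labels. A classifier is a tuple $\bar f=(f^1,\dots,f^k)\in\mathcal H_\kappa^k$, with squared norm $\|\bar f\|^2=\sum_j\|f^j\|^2$ and loss

$$\ell(\bar f;(x_t,Y_t))=\max_{r\in Y_t,\ s\notin Y_t}\big[1-f^r(x_t)+f^s(x_t)\big]_+ .$$

In trial $t$, let $r_t$ be the relevant label with the lowest score and $s_t$ the irrelevant label with the highest score. Let $H_t\in\mathbb R^k$ have entry $1$ at $r_t$, entry $-1$ at $s_t$ and zeros elsewhere. This vector is stored and never changed. Put

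$$m_i(\bar f)=H_i\cdot\bar f(x_i),\qquad w_{tb}=(H_t\cdot H_b)\,\kappa(x_t,x_b).$$

At a mistake, $m_t(\bar f_{t-1})\le0$.

M-DUOL maintains $\bar f=\sum_i\gamma_iH_i\kappa(x_i,\cdot)$. Its single and double updates maximize

$$p\big(1-m_t(\bar f_{t-1})\big)+q\big(1-m_b(\bar f_{t-1})\big)-\kappa(x_t,x_t)p^2-\kappa(x_b,x_b)q^2-w_{tb}\,pq\tag{5}$$

over the feasible sets of Section 3.1. A mistake that leads to a double update with $w_{tb}\le-2\rho$ is called

- **strong** if $m_b(\bar f_{t-1})\le0$ and $\hat\gamma_b+\frac1{2(1-\rho)}\le C$;
- **weak** if it is not strong, $m_b(\bar f_{t-1})\le1$ and $\hat\gamma_b+\frac\rho2\le C$.

### 4.2 The Mistake Bound for M-DUOL

**Theorem 2** *Let $\kappa(x_t,x_t)\le1$ for all $t$, $C\ge1/2$ and $\rho\in[0,1)$. For every $\bar u\in\mathcal H_\kappa^k$, M-DUOL satisfies*

$$M\le4\Big(\frac12\|\bar u\|^2+C\sum_{i=1}^T\ell(\bar u;(x_i,Y_i))\Big)-\rho^2M_d^w(\rho)-\frac{1+\rho}{1-\rho}M_d^s(\rho).$$

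**Proof** Put $z_i=H_i\kappa(x_i,\cdot)/\sqrt2$ and $f=\sqrt2\,\bar f=\sum_i2\gamma_iz_i$. Then

$$\|z_i\|^2=\kappa(x_i,x_i)\le1,\qquad\langle z_t,z_b\rangle=w_{tb}/2,\qquad\langle f,z_i\rangle=m_i(\bar f).$$

So (5) equals $g_t(2p,2q)/4$, and the doubled weights form a run with cap $2C\ge1$. This run has the same strong and weak mistakes. Apply Theorem 1 with $u=\sqrt2\,\bar u$, and use $[e_i(u)]_+=[1-m_i(\bar u)]_+\le\ell(\bar u;(x_i,Y_i))$. ■

Theorem 2 contains Theorem 7 of Zhao et al. (2011), which assumes $C\ge1$ and nonnegative kernel values and has the coefficient $\rho^2/2$.

## 5. Discussions

The original binary proof has three stages. It identifies the update objective with an increment of the SVM dual (Lemma 1 there). It bounds this increment in three theorems, using a sign analysis of the optimizer and two auxiliary maximizations. It then invokes the weak duality bound of Shalev-Shwartz and Singer.

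In our proof, one identity replaces the first and last stages, and three substitutions remain of the second. The two proofs are related: $\frac12\sum_tG_t$ is the final value of the dual objective, so (4) proves directly the inequality that was previously imported from duality. The saving is largest in the multiclass case. There the rescaling above replaces the Fenchel conjugate, the minimax exchange and the Lagrangian of their Appendix C, together with their Theorems 5 and 6.

One point in the original statement needs care. Zhao et al. (2011) state their Theorem 1 for the selected auxiliary example, and their Section 5.4 describes $M_d^s(\rho)$ and $M_d^w(\rho)$ as counts of updates that are applied. We have used the counts in this sense. Their displayed definitions, however, ask only that a suitable support vector *exist*. If this is read to include support vectors that the algorithm does not select, the bound is false.

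**Proposition 1** *Suppose that a mistake is counted as strong whenever some support vector, selected or not, satisfies the conditions for a strong double update. Then DUOL violates (1) on a sequence of $102$ examples with $C=2$ and $\rho=0.02$.*

The example is given in Appendix A. The broader reading becomes valid after a small change to the algorithm: select a support vector that satisfies the strong conditions if there is one, and otherwise one that satisfies the weak conditions if there is one. The two ways of counting then agree, and Theorem 1 still applies because it allows any selection rule.

## 6. Conclusions

We have proved the mistake bound of DUOL from one telescoping identity and three feasible steps. The proof uses only that the weights stay in $[0,C]$ and that each update maximizes (2). It therefore applies to every selection rule, and it gives the multiclass bound by a change of scale.

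## Appendix A. The Proof for Proposition 1

**Proof** Use the linear kernel on the unit ball of $\mathbb R^{101}$, with orthonormal basis $v_0,\dots,v_{100}$. Put $u=v_1+\dots+v_{100}$. All labels are $+1$, and the instances are

$$x_1=-0.04\,u,\qquad x_2=\sqrt{0.96}\,v_0-0.02\,u,\qquad x_{2+j}=v_j\quad(1\le j\le100).$$

Then $\|x_1\|^2=0.16$, $\|x_2\|^2=1$ and $\langle x_1,x_2\rangle=0.08$. The first two trials are single updates, with weights $\gamma_1=2$ and $\gamma_2=0.84$. After them, $x_1$ has margin $0.3872$ and $x_2$ has margin $1$.

We show by induction that the classifier before trial $t=2+j$ is

$$f=2x_1+0.84\,x_2+1.0968\,(v_1+\dots+v_{j-1}).$$

This classifier has margin $-0.0968$ on $v_j$, so the trial is a mistake. The inner products of $v_j$ with $x_1$, with $x_2$ and with the other support vectors are $-0.04$, $-0.02$ and $0$. The margin of $x_1$ is at most $0.3872$, so DUOL selects $b=1$. Since $\gamma_1=C$, only $q\le0$ is feasible. For $p\ge0$ and $q<0$,

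$$g_t(p,q)-g_t(p,0)=2q\,e_1(f)+0.08\,pq-0.16\,q^2<0 .$$

Hence $q_t=0$ and $p_t=1.0968$, which completes the induction. In particular, $M\ge100$.

Before trial $2+j$, the margin of $x_2$ is $1-0.02\cdot1.0968\,(j-1)$, which is negative for $j\ge51$. Moreover, $\langle x_2,v_j\rangle=-\rho$ and $\gamma_2+1/(1-\rho)<2$. Thus $x_2$, although never selected, causes each of the last $50$ mistakes to be counted as strong.

The comparator $u$ has $\|u\|^2=100$ and hinge losses $5,3,0,\dots,0$. The right side of (1) is therefore at most $100+4\cdot8-50=82<M$. ■

## References

H. D. Block. The perceptron: A model for brain functioning. I. *Reviews of Modern Physics*, 34:123–135, 1962.

Koby Crammer, Ofer Dekel, Joseph Keshet, Shai Shalev-Shwartz, and Yoram Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

Albert B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

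Francesco Orabona, Koby Crammer, and Nicolò Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99(3):411–435, 2015. arXiv:1304.2994.

Frank Rosenblatt. The perceptron: A probabilistic model for information storage and organization in the brain. *Psychological Review*, 65:386–408, 1958.

Shai Shalev-Shwartz and Yoram Singer. Online learning meets optimization in the dual. In *Proceedings of the 19th Annual Conference on Learning Theory (COLT)*, pages 423–437, 2006.

Shai Shalev-Shwartz and Yoram Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 69(2-3):115–142, 2007.

Peilin Zhao and Steven C. H. Hoi. BDUOL: Double updating online learning on a fixed budget. In *Proceedings of ECML PKDD*, pages 810–826, 2012.

Peilin Zhao, Steven C. H. Hoi, and Rong Jin. DUOL: A double updating approach for online learning. In *Advances in Neural Information Processing Systems 22*, pages 2259–2267, 2009.

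Peilin Zhao, Steven C. H. Hoi, and Rong Jin. Double updating online learning. *Journal of Machine Learning Research*, 12:1587–1615, 2011.
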